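# Limits of Gridding-Based Robustness Analysis of Discrete-Time MJLSs with the Markov Chain on a Borel Space and an Application to Gauss–Markov Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the gridding method, which reduces the bounded real inequality of a Markov jump linear system (MJLS) on a Borel mode space to finitely many linear matrix inequalities (LMIs). Arbitrary finite Borel partitions are allowed. For a square-integrable transition density, the LMIs are lossless for all systems with bounded coefficients if and only if the chain is *draining*. This means that every sufficiently small set is emptied by finitely many rounds of deleting the modes that are very likely to leave it. Sufficiency holds for every density, and necessity holds for every test that uses the same grid data. On an interval, with Lipschitz coefficients and a $C^s$ density, $0<s\le2$, the worst-case number of cells for a certificate of bounded size and margin $\varepsilon$ has order $\varepsilon^{-2/s}$. As an application, gridding is lossless for a stable nondegenerate Gauss–Markov chain exactly when its autoregression matrix is nilpotent. Otherwise there are smooth scalar systems, with arbitrarily fast asymptotic mean-square decay, whose stability no finite grid can certify.

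## 1. Introduction

MJLSs describe linear dynamics whose coefficients are selected by a Markov chain. With finitely many modes, mean-square stability and the $H_\infty$ norm are characterized by finitely many LMIs (see Costa, Fragoso and Marques (2005)). Delays, queue lengths and channel gains call for infinite mode spaces, and then the unknown is a matrix-valued function (see Costa and Figueiredo (2014)).

Gridding restores a finite problem. One partitions the mode space, samples the coefficients and transition probabilities at one node per cell, and bounds their variation on that cell. Wakaiki, Ogura and Hespanha (2018) developed this method for sampled-data systems with Markovian delays. Xiao, Hou, Zhang and Deng (2025) proved that the reciprocal of the $H_\infty$ norm bounds the stability radius from below, and gave gridded LMIs that estimate this norm. Their Theorem 4 states that the LMIs are feasible on a suitable grid when the mode space is a compact interval, all data are continuous, and a solution of the exact inequality is close to a step function.

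These are the closest earlier results, and they are sufficient conditions. We know of no earlier necessary condition on the chain, and no matching bounds on the number of cells. The contributions of this paper are as follows.

- For a draining chain, gridding with Borel cells is lossless for every bounded measurable system (Theorem 1). No continuity or compactness is needed.
- For square-integrable densities, draining is also necessary (Theorems 2 and 3). A better LMI cannot remove the loss, because the grid data also fit a worse system.
- On an interval, with Lipschitz coefficients and a $C^s$ density, $0<s\le 2$, certificates of bounded size and margin $\varepsilon$ require $\Theta(\varepsilon^{-2/s})$ cells in the worst case (Theorem 4).
- For every stable nondegenerate Gauss–Markov chain with a non-nilpotent matrix, there are stable systems for which all finite grids fail to certify even nominal stability (Theorem 5). This includes scalar autoregressions with arbitrarily small nonzero correlation.

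The obstruction comes from using one partition for both the present and the next mode. With two partitions, the LMIs are lossless for every density (Proposition 2).

Several tools are borrowed. Cells with nearly equal transition probabilities form an approximate version of the lumpable partitions of Kemeny and Snell (1960); see Michel and Siegle (2024) for related notions on finite chains. Refining until little changes is the scheme behind Szemerédi's (1978) regularity lemma, whose version for degrees is studied by Garbe and Hladký (2024). Our deletion procedure is a weighted form of the core decomposition of Seidman (1983). Theorem 4 uses Glaeser's (1963) inequality and the bump constructions of nonparametric statistics (Tsybakov (2009)).

Section 2 contains the model and the LMIs. Section 3 proves the criterion, Section 4 counts cells and gives the two-partition test, and Section 5 treats Gauss–Markov chains. Section 6 concludes.

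## 2. Preliminary Results

### 2.1 Notations and Auxiliary Inequalities

Let $\Theta$ be a Borel space with a probability measure $\mu$. A $\sigma$-finite reference measure can always be replaced by an equivalent probability measure. All sets are Borel, and "null" and "a.e." refer to $\mu$. The chain $\vartheta(k)$ has kernel
$$G(\ell,E)=\int_E g(\ell,t)\,\mu(dt).$$
We call $G(\ell,\cdot)$ the *row* at $\ell$. As in Xiao et al. (2025), we assume throughout that $\vartheta(0)$ has an a.e. positive density and that $\int g(\ell,t)\mu(d\ell)>0$ for a.e. $t$.

For a finite family $\mathcal P=\{\Lambda_j\}$ of disjoint sets, put
$$d_{\mathcal P}(\ell,\ell')=\sum_j|G(\ell,\Lambda_j)-G(\ell',\Lambda_j)|,\qquad q(\ell)=\big(\sqrt{G(\ell,\Lambda_j)}\big)_j .$$
If $\mathcal P$ is a partition and $S$ is a union of cells, the Cauchy–Schwarz and triangle inequalities give
$$\max\Big\{|G(\ell,S)-G(\ell',S)|,\ \big|\sqrt{G(\ell,S)}-\sqrt{G(\ell',S)}\big|\Big\}\le|q(\ell)-q(\ell')|.\tag{1}$$
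In the other direction,
$$|q(\ell)-q(\ell')|\le\min\Big\{d_{\mathcal P}(\ell,\ell')^{1/2},\ \big\|\sqrt{g(\ell,\cdot)}-\sqrt{g(\ell',\cdot)}\big\|_{L^2}\Big\}.\tag{2}$$
These inequalities hold for any two probability densities in place of the rows.

### 2.2 Model Description and Basic Definitions

A *system* $\Sigma$ consists of the chain and the equations
$$x(k+1)=A(\vartheta(k))x(k)+B(\vartheta(k))v(k),\qquad z(k)=C(\vartheta(k))x(k),$$
with bounded measurable $A,B,C$. It is exponentially mean-square stable (EMSS) if, for $v=0$, we have $\mathbf E|x(k)|^2\le\beta\alpha^k|x(0)|^2$ for some $\beta$ and $\alpha<1$ that do not depend on the initial conditions. Let $\gamma(\Sigma)$ be the squared $H_\infty$ norm from $v$ to $z$ if $\Sigma$ is EMSS, and $\infty$ otherwise. The small gain bound on the stability radius is $\gamma(\Sigma)^{-1/2}$.

Write $\mathcal E(P)(\ell)=\int g(\ell,t)P(t)\mu(dt)$. We use the bounded real lemma in its Schur complement form.

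**Lemma 1** (Xiao et al. (2025), Proposition 5). *We have $\gamma(\Sigma)<\gamma$ if and only if there are $M\ge1$, $\varepsilon>0$ and a measurable symmetric $P$ such that, a.e.,*
$$M^{-1}I\le P\le MI,\qquad \operatorname{diag}\{P-C^TC,\gamma I\}-[A\ \ B]^T\mathcal E(P)[A\ \ B]\ge\varepsilon I.\tag{3}$$

We call $P$ a *certificate* for $\gamma$ of size $M$ and margin $\varepsilon$. For a scalar system with $A=0$, Lemma 1 gives
$$\gamma(\Sigma)=\operatorname{ess\,sup}B^2\mathcal E(C^2).\tag{4}$$
For scalar $A$, put $\mathcal Tf=A^2\mathcal E(f)$. The system is not EMSS if
$$\mathcal T^k1_S\ge1_S\ \text{ a.e. for some }k\ge1\text{ and some non-null }S,\tag{5}$$
because then $\mathbf E|x(jk)|^2\ge|x(0)|^2\,\mathbb P(\vartheta(0)\in S)$ for all $j$.

### 2.3 Some Preliminary Gridding Results

**Definition 1.** A *grid* $\mathcal G$ for $\Sigma$ consists of a finite partition $\{\Lambda_1,\dots,\Lambda_N\}$, nodes $h_i\in\Lambda_i$, and positive radii such that, for a.e. $\ell\in\Lambda_i$,
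$$\|Y(\ell)-Y_i\|\le\sigma_{Y,i},\qquad Y\in\{A,B,C,Q\}.\tag{6}$$
Here $Q(\ell)=q(\ell)^T\otimes I$ and $Y_i=Y(h_i)$.

Note that $\|Q(\ell)-Q_i\|=|q(\ell)-q(h_i)|$. Definition 1 is Assumption 4 of Xiao et al. (2025), with Borel cells in place of intervals.

The unknowns of their LMIs are matrices $P_i>0$, nonsingular matrices $X_i$, and positive scalars $\alpha_i,\beta_i,\rho_i$. Put $\Upsilon=\operatorname{diag}\{P_1,\dots,P_N\}$. By their Proposition 8, the LMIs are equivalent to
$$\begin{bmatrix}X_i+X_i^T&0&X_iA_i&X_iB_i&Q_i\Upsilon\\ *&I&C_i&0&0\\ *&*&P_i&0&0\\ *&*&*&\gamma I&0\\ *&*&*&*&\Upsilon\end{bmatrix}>\Pi_i,\qquad i=1,\dots,N,\tag{7}$$
where
$$\Pi_i=\operatorname{diag}\Big\{\Big(\tfrac{2\sigma_{A,i}^2}{\alpha_i}+\tfrac{\sigma_{B,i}^2}{\beta_i}\Big)X_iX_i^T+\rho_iI,\ \Big(\tfrac{2\sigma_{C,i}^2}{\alpha_i}+\rho_i\Big)I,\ \alpha_iI,\ \beta_iI,\ \tfrac{\sigma_{Q,i}^2}{\rho_i}\Upsilon^2\Big\}.$$

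**Definition 2.** Gridding is *lossless for a chain* if, for every system $\Sigma$ driven by it and every $\gamma>\gamma(\Sigma)$, some grid makes (7) feasible.

To treat other tests as well, we measure what the grid data themselves reveal.

**Definition 3.** A system $\Sigma'$ on $(\Theta,\mu)$, possibly with another kernel, *matches* $\mathcal G$ if it has the same node values $Y_i$ and satisfies (6) with the same cells and radii. Let $\Gamma(\mathcal G)$ be the supremum of $\gamma(\Sigma')$ over all matching systems.

Any valid test that uses only the grid data can accept $\gamma$ only if $\gamma\ge\Gamma(\mathcal G)$.

**Lemma 2.** *(i) If (7) is feasible, then $\gamma(\Sigma')<\gamma$ for every matching $\Sigma'$.*

*(ii) Let $M\ge1$. Suppose that, for all $i$, we have $\|A_i\|,\|B_i\|,\|C_i\|\le M$ and $M^{-1}I\le P_i\le MI$, and that all radii equal $\sigma\le1/(12M^2)$. Put $\bar P_i=Q_i\Upsilon Q_i^T$. Then (7) is feasible if, for all $i$,*
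$$W_i:=\operatorname{diag}\{P_i-C_i^TC_i,\gamma I\}-[A_i\ \ B_i]^T\bar P_i[A_i\ \ B_i]>37M^5\sigma I.$$

*Proof.* See Appendix A.

When we modify a system on a cell, the node is always left unchanged. By (2), condition (6) survives if the rows on $\Lambda_i$ are replaced by
$$(1-\lambda)G(h_i,\cdot)+\lambda\nu,\qquad 0<\lambda\le\min\{1,\sigma_{Q,i}^2/2\},\tag{8}$$
where $\nu$ is any probability measure with a positive density. Positivity preserves the standing assumptions. We can still make $\nu(S)$ arbitrarily close to one for any given non-null $S$.

## 3. The Losslessness Theorem

### 3.1 Draining Chains

For $0<\theta\le1$, define
$$\partial_\theta E=\{\ell\in E: G(\ell,E)\ge\theta\}.$$
This operation is monotone in $E$. Changing $E$ by a null set changes $\partial_\theta E$ by a null set.

**Definition 4.** A set $E$ *drains at level $\theta$* if $\partial_\theta^pE$ is null for some integer $p$. The chain is *draining* if for every $\theta\in(0,1]$ there is $\eta>0$ such that every set of measure at most $\eta$ drains at level $\theta$. A non-null set $S$ is a *$\theta$-trap* if $G(\ell,S)\ge\theta$ a.e. on $S$.

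These notions are the same for all equivalent probability measures $\mu$.

**Remark 1.** By induction, $G^p(\ell,E)\ge\theta^p$ on $\partial_\theta^pE$. Hence the chain is draining if, for some $p$, we have $\sup_\ell G^p(\ell,E)\to0$ as $\mu(E)\to0$. In particular, every bounded density gives a draining chain. This covers the continuous densities in Theorem 4 of Xiao et al. (2025). It also covers their Example 2, whose density is discontinuous at two corners.

The next lemma encloses any small set in one that drains and is hard to enter from every outside mode.

**Lemma 3.** *Let the chain be draining and let $0<\theta<1/2$. There is $\eta'>0$ such that every $E$ with $\mu(E)\le\eta'$ lies in a set $\bar E$ that drains at level $\theta$ and satisfies $G(\ell,\bar E)\le2\theta$ for all $\ell\notin\bar E$.*

*Proof.* See Appendix B.

**Proposition 1.** *Let the chain be draining and let $0<\theta<1/2$. Every finite partition $\mathcal P_0$ has a finite refinement $\mathcal R$ whose non-null cells have $d_{\mathcal R}$-diameter at most $11\theta$.*

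*Proof.* For a fixed finite family $\mathcal P$, the vectors $(G(\ell,\Lambda))_{\Lambda\in\mathcal P}$ form a bounded set in a finite-dimensional space. So any set splits into finitely many pieces of $d_{\mathcal P}$-diameter at most $\theta$. The difficulty is that splitting changes the distance.

Choose successive finite refinements $\mathcal P_{k+1}$ of $\mathcal P_k$ whose cells have $d_{\mathcal P_k}$-diameter at most $\theta$. Let $g_k(\ell,\cdot)$ be the conditional expectation of $g(\ell,\cdot)$ given $\mathcal P_k$. Then
$$d_{\mathcal P_k}(\ell,\ell')=\|g_k(\ell,\cdot)-g_k(\ell',\cdot)\|_{L^1}.$$
For every $\ell$, the martingale $g_k(\ell,\cdot)$ converges in $L^1$. We can therefore fix $k$ such that
$$E=\{\ell:\|g_{k+1}(\ell,\cdot)-g_k(\ell,\cdot)\|_{L^1}>\theta\}$$
has measure at most $\eta'$. Take $\bar E$ from Lemma 3 and $p$ such that $\partial^p_\theta\bar E$ is null. Put $L_j=\partial_\theta^{j-1}\bar E\setminus\partial_\theta^j\bar E$ for $1\le j\le p$.

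Start with $\mathcal R_0=\{\Lambda\setminus\bar E:\Lambda\in\mathcal P_{k+1}\}$. Given $\mathcal R_{j-1}$, split $L_j$ into finitely many pieces of $d_{\mathcal R_{j-1}}$-diameter at most $\theta$, each inside a cell of $\mathcal P_0$. Add these pieces to $\mathcal R_{j-1}$ to form $\mathcal R_j$. Finally, obtain $\mathcal R$ by adding to $\mathcal R_p$ the intersections of $\partial_\theta^p\bar E$ with the cells of $\mathcal P_0$.

Let $\ell,\ell'$ lie in one piece of $L_j$. The family $\mathcal R_{j-1}$ covers the complement of $\partial_\theta^{j-1}\bar E$, and both rows give $\partial_\theta^{j-1}\bar E$ mass less than $\theta$. Hence $d_{\mathcal R}(\ell,\ell')\le3\theta$.

Let $\ell,\ell'$ lie in one cell of $\mathcal R_0$. Neither lies in $E$, so $d_{\mathcal P_{k+1}}(\ell,\ell')\le3\theta$. Therefore
$$d_{\mathcal R}(\ell,\ell')\le d_{\mathcal P_{k+1}}(\ell,\ell')+2G(\ell,\bar E)+2G(\ell',\bar E)\le11\theta.\qquad\square$$

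**Theorem 1.** *Gridding with Borel cells is lossless for every draining chain.*

*Proof.* Let $\gamma>\gamma(\Sigma)$ and take a certificate $P$ of margin $\varepsilon$. Enlarge its size $M$ so that it also bounds $A,B,C$. Change $P$ on a null set so that $M^{-1}I\le P\le MI$ everywhere.

Choose a finite partition $\mathcal P_0$ on whose cells $A,B,C,P$ oscillate by at most $\sigma$. Apply Proposition 1 with $11\theta=\sigma^2$. In each non-null cell choose a node at which (3) holds, and then merge the null cells into any non-null cell. By (2), this gives a grid with all radii equal to $\sigma$.

Put $P_i=P(h_i)$. Then $\|\bar P_i-\mathcal E(P)(h_i)\|\le\sigma$, so $W_i\ge(\varepsilon-2M^2\sigma)I$. Lemma 2(ii) applies when $\sigma$ is small. $\square$

The cells depend on the certificate, so Theorem 1 is an existence statement.

### 3.2 A Lower Bound for All Grids

**Theorem 2.** *Let $0<\theta'<\theta\le1$. Suppose that some set $E$ does not drain at level $\theta$ and contains no $\theta'$-trap. Then there is a scalar system driven by the chain, with $A=0$ and $\gamma(\Sigma)=1$, such that every grid satisfies*
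$$\Gamma(\mathcal G)\ge1+\frac{\theta(\theta-\theta')^2}{16}.$$

*Proof.* The complement of $E$ is non-null, since otherwise $E$ would be a trap. Define
$$C(\ell)=\sqrt{2-1_E(\ell)},\qquad B(\ell)=\frac{2\cdot1_E(\ell)-1}{\sqrt{2-G(\ell,E)}}.$$
Then $B^2\mathcal E(C^2)=1$, so $\gamma(\Sigma)=1$ by (4). Fix a grid.

Suppose that $1_E\ne1_E(h_i)$ on a non-null part of some cell $\Lambda_i$. Then $\sigma_{B,i}\ge\sqrt2$. A matching system can thus have $|B|=|B_i|+\sqrt2>2$ on that part, and $\Gamma(\mathcal G)>4$. We may therefore assume that each cell lies a.e. in $E$ or a.e. in its complement.

Let $S$ be the union of the cells that meet every $\partial_\theta^pE$ in a non-null set. The sets $\partial^p_\theta E$ decrease and are non-null, and there are finitely many cells. Hence $S$ is non-null and, for some $p$,
$$\partial^p_\theta E\subset S\subset E\quad\text{a.e.}$$
Every cell of $S$ has a non-null part in $\partial_\theta^{p+1}E$, and there $G(\cdot,S)\ge\theta$. Since $S$ is not a $\theta'$-trap, some cell $\Lambda_i\subset S$ also has a non-null part where $G(\cdot,S)<\theta'$. In particular, $\Lambda_i\setminus\{h_i\}$ is non-null. Choose $\ell$ in the first part and $\ell'$ in the second, both satisfying (6). By (1),
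$$2\sigma_{Q,i}\ge\theta-\theta'.$$

Put $u=\max\{G(h_i,E),G(\ell,E)\}\ge\theta$ and $\lambda=(\theta-\theta')^2/8$. On $\Lambda_i$, replace $B$ by whichever of $B(h_i)$ and $B(\ell)$ has square $1/(2-u)$, and replace the rows by (8). The new system matches the grid. Letting $\nu(E)\to0$ in (4), we obtain
$$\Gamma(\mathcal G)\ge\frac{2-(1-\lambda)u}{2-u}\ge1+\frac{\lambda\theta}{2}.\qquad\square$$

**Example 1.** Let the mode be the length of a stable queue on $\{0,1,\dots\}$. It rises by one with probability $a\in(0,1/2)$, and otherwise falls by one or stays at zero. Take $E=\{1,2,\dots\}$. Then $\partial_1^pE=\{p+1,p+2,\dots\}$. From the least element of any subset of $E$, the chain stays in that subset with probability at most $a$, so $E$ contains no $\frac12$-trap. Theorem 2 gives a system with $\gamma(\Sigma)=1$ and $\Gamma(\mathcal G)\ge65/64$ for every grid.

### 3.3 Square-Integrable Densities

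**Theorem 3.** *If $g\in L^2(\mu\otimes\mu)$, the following are equivalent:*

*(i) the chain is draining;*

*(ii) gridding with Borel cells is lossless for the chain;*

*(iii) $\inf_{\mathcal G}\Gamma(\mathcal G)=\gamma(\Sigma)$ for every scalar system with $A=0$ driven by the chain.*

*Proof.* Theorem 1 gives (i)$\Rightarrow$(ii). Lemma 2(i) gives (ii)$\Rightarrow$(iii), since $\Sigma$ matches its own grids.

Suppose that (i) fails at level $\theta$. Every $(\theta/2)$-trap $S$ satisfies
$$\frac\theta2\,\mu(S)\le\iint_{S\times S}g\le\mu(S)\Big(\iint_{S\times S}g^2\Big)^{1/2}.$$
Since $g^2$ is integrable, such traps have measure bounded away from zero. Choose a set of smaller measure that does not drain at level $\theta$. Theorem 2 then contradicts (iii). $\square$

**Remark 2.** Square integrability is used only to exclude arbitrarily small traps, and some such hypothesis is needed. On a countably infinite space with $\mu$ of full support, take $G(\ell,\cdot)=\frac12\delta_\ell+\frac12\mu$. Singletons are $\frac12$-traps, so this chain is not draining. Yet $q$ is constant on the cells of every partition, so the proof of Theorem 1 shows that gridding is lossless.

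## 4. Grid Size and Conservatism

### 4.1 Sharp Rates on an Interval

Let $\Theta=[0,1]$ with Lebesgue measure. For $0<s\le1$, let $C^s$ denote the $s$-Hölder functions. For $1<s\le2$, let it denote the functions with $(s-1)$-Hölder first derivatives. Let $\mathcal C_s(M)$ be the class of systems in which $A,B,C$ are bounded by $M$ and $M$-Lipschitz, and $\|g\|_{C^s([0,1]^2)}\le M$.

**Theorem 4.** *Let $0<s\le2$.*

*(i) If $\Sigma\in\mathcal C_s(M)$ has a certificate for $\gamma$ of size $M$ and margin $\varepsilon\le1$, then for every $N\ge c_1(s,M)\varepsilon^{-2/s}$ the LMIs (7) are feasible on a grid of intervals with Chebyshev endpoints $\sin^2(\pi i/(2N))$, $0\le i\le N$.*

*(ii) There are $M$ and $c_2>0$, depending only on $s$, with the following property. For every small $\varepsilon$, some scalar $\Sigma\in\mathcal C_s(M)$ has a certificate for $\gamma=1+3\varepsilon$ of size $M$ and margin $\varepsilon$, while every Borel grid with $\Gamma(\mathcal G)\le\gamma$ has at least $c_2\varepsilon^{-2/s}$ cells.*

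*Proof.* We prove (i) here and (ii) in Appendix C. Constants $c$ depend only on $s$ and $M$.

For fixed $t$, the function $f(u)=g(\sin^2(\pi u/2),t)$ is nonnegative on all of $\mathbb R$ and has $C^s$ norm at most $c$. We claim that
$$\big|\sqrt{f(u)}-\sqrt{f(u')}\big|\le c|u-u'|^{s/2}.$$
For $s\le1$ this is immediate. For $s>1$ and $h>0$, we have
$$0\le f(u\pm h)\le f(u)\pm hf'(u)+ch^s.$$
Taking $h=f(u)^{1/s}$ where $f(u)>0$ gives Glaeser's inequality $|f'|\le cf^{1-1/s}$. Thus $f^{1/s}$ is Lipschitz, and the claim follows because $s/2\le1$.

By (2), $q$ oscillates by at most $cN^{-s/2}$ on each cell. The cells have length at most $\pi/(2N)$. So the same bound holds for $A,B,C$ on each cell, and for $g$ on each product of cells. We may therefore use any nodes and a common radius $cN^{-s/2}$.

Let $P_i$ be the mean of the certificate $P$ over $\Lambda_i$. Then $\bar P_i$ is the integral of $P$ against the cellwise mean of $g(h_i,\cdot)$. Hence $\|\bar P_i-\mathcal E(P)(\ell)\|\le cN^{-s/2}$ for $\ell\in\Lambda_i$. Averaging (3) over $\Lambda_i$ gives $W_i\ge(\varepsilon-cN^{-s/2})I$, and Lemma 2(ii) completes the proof. $\square$

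**Remark 3.** Smoothness beyond $s=2$ does not help, and the placement of the cells matters. Appendix C gives systems with derivatives of every order bounded uniformly in $\varepsilon$. For these, every grid needs at least $c/\varepsilon$ cells, and a grid of equal intervals needs at least $c/\varepsilon^2$.

### 4.2 A Lossless Test with Two Partitions

Take a finite partition $\{\Lambda_j\}$ and a finite refinement $\{\Lambda_i'\}$, with $\Lambda_i'\subset\Lambda_{j(i)}$. Form $Q$ and $\Upsilon$ from the coarse partition, but choose nodes and radii on the fine one. Impose (7) for each non-null fine cell, with $P_{j(i)}$ as the third diagonal block.

**Proposition 2.** *For every transition density, $\gamma(\Sigma)<\gamma$ if and only if these LMIs are feasible for some choice of the two partitions, nodes and radii.*

*Proof.* The computations in Appendix A treat one inequality at a time and apply unchanged. This gives sufficiency.

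Conversely, take $P$, $M$ and $\varepsilon$ as in the proof of Theorem 1. Choose the coarse partition so that $P$ oscillates by at most $\sigma$ on each cell, and let $P_j$ be a value of $P$ on $\Lambda_j$. The bounded finite-dimensional function $q$ is now fixed. Choose the fine partition so that $A,B,C,q$ oscillate by at most $\sigma$, with nodes satisfying (3). Then $W_i\ge(\varepsilon-(1+2M^2)\sigma)I$, which gives feasibility for small $\sigma$. $\square$

## 5. An Application to Gauss–Markov Modes

Consider the chain
$$\vartheta(k+1)=F\vartheta(k)+w(k)\in\mathbb R^d.\tag{9}$$
Here $F$ has spectral radius less than one. The $w(k)$ are i.i.d. centred Gaussian vectors with positive definite covariance, independent of $\vartheta(0)$. Let $\mu$ be the stationary law.

**Theorem 5.** *(i) If $F$ is nilpotent, gridding with Borel cells is lossless for (9).*

*(ii) If $F$ is not nilpotent, then for every $\alpha\in(0,1)$ there is a bounded positive $C^\infty$ scalar function $A$ with the following properties.*

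- *For some $\beta$ and all initial conditions, the unforced system satisfies $\mathbf E|x(k)|^2\le\beta\alpha^k|x(0)|^2$.*
- *For any $B,C$, every grid is matched by a system that is not EMSS.*

*In particular, (7) is then infeasible for every grid and every $\gamma$.*

*Proof.* If $F$ is nilpotent, then $G^d(\ell,\cdot)=\mu$, and (i) follows from Remark 1 and Theorem 1. We prove (ii) in five steps.

*Step 1: constants of the chain.* Choose coordinates in which $\mu$ has identity covariance. The noise covariance is then $I-FF^T$, so $\|F\|<1$. The stationary pair $(\vartheta(0),\vartheta(1))$ is Gaussian, with covariance strictly between $0$ and $2I$. Its density $g$ with respect to $\mu\otimes\mu$ is therefore positive, continuous and square integrable.

Choose $\eta\in(0,1)$ such that $\iint_{\Theta\times S}g^2\le1/8$ whenever $\mu(S)\le\eta$. If such an $S$ satisfies $G(\cdot,S)\ge1/2$ a.e. on $S'$, then
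$$\tfrac12\mu(S')\le\iint_{S'\times S}g\le\big(\mu(S)\mu(S')/8\big)^{1/2}.$$
Hence
$$\mu(S')\le\mu(S)/2.\tag{10}$$

There is $\theta_0>0$ such that every set of measure at least $\eta$ contains a $\theta_0$-trap. To see this, intersect the set with a fixed closed ball of measure at least $1-\eta/2$. The density $g$ has a positive minimum on the square of that ball.

Finally, choose $\delta_0,b>0$ such that $\mathbb P\big(|w(0)|\le(1-\|F\|)b\big)\ge7/8$, and such that $|G(\ell,S)-G(\ell',S)|\le1/16$ for all $S$ whenever $|\ell-\ell'|\le\delta_0$.

*Step 2: a stable system.* Put $\kappa=\alpha/2$ and $R=\max\{1/\theta_0,\,4096/\kappa\}$. Choose $p\ge2$ with $R^2\kappa^{p-2}\le\alpha^p/2$.

The range of $F^d$ is nonzero, and $F$ is invertible on it. So there are points $y_0,y_1,\dots$ with $Fy_{j+1}=y_j$ and with $|y_0|$ as large as we wish. Let $U_j$ be the closed ball of radius $b$ about $y_j$. Then
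$$G(\ell,U_j)\ge7/8\qquad\text{for }\ell\in U_{j+1}.\tag{11}$$
Let $V$ be the set of points whose first coordinate is within $\delta$ of $\delta_0\mathbb Z$. It meets every ball of radius $\delta_0$ in a non-null set. Let $U^+$ be the ball of radius $b+1$ about $y_0$, and define $V^+$ like $V$ with $2\delta$ in place of $\delta$. Choose a smooth $A>0$ with
$$\kappa\le A^2\le R,\qquad A^2=R\ \text{ on }U_0\cup V,\qquad A^2=\kappa\ \text{ off }U^+\cup V^+.$$

We have $\sup_\ell G(\ell,V^+)\to0$ as $\delta\to0$, because a periodized Gaussian density is bounded. Starting in $U^+$, the mode at any time $k\ge1$ is Gaussian, with covariance at most $I$ and mean of norm at most $\|F\|(|y_0|+b+1)$. Its probability of lying in $U^+$ thus tends to zero as $|y_0|\to\infty$, uniformly in $k$ and in the starting point.

Call a path *exceptional* if, during times $1,\dots,p-1$, it visits $V^+$ or visits $U^+$ twice. Fix $\delta$ and $y_0$ so that exceptional paths have probability at most $\alpha^p/(2R^p)$ from every initial mode. On any other path, at most two of the first $p$ values of $A^2$ exceed $\kappa$. Therefore
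$$\sup_\ell\mathbf E_\ell\prod_{k=0}^{p-1}A(\vartheta(k))^2\le R^2\kappa^{p-2}+\alpha^p/2\le\alpha^p.$$
The Markov property gives the stated decay.

Now fix a grid and suppose, for a contradiction, that every matching system is EMSS.

*Step 3: the cells covering $U_0$ have small measure.* Let $S_0$ be the union of the cells that meet $U_0$ in a non-null set. Setting $A=\sqrt R$ on $S_0$ gives a matching system. If $\mu(S_0)\ge\eta$, then $S_0$ contains a $\theta_0$-trap. That trap satisfies (5) with $k=1$, because $R\theta_0\ge1$. Hence $\mu(S_0)<\eta$.

*Step 4: cells of large radius are unlikely from every mode.* Let $D$ be the union of the cells with $\sigma_{Q,i}\ge1/8$. We claim that
$$G(\ell,D)\le1/8\qquad\text{for all }\ell.\tag{12}$$
Otherwise, by the choice of $\delta_0$, there is a non-null $V'\subset V$ on which $G(\cdot,D)\ge1/16$. Replace the rows on all cells of $D$ by (8) with $\lambda=1/128$, and let $\mathcal T$ refer to this matching system.

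If $V'\cap D$ is non-null, take $\nu(V'\cap D)\ge1/2$. Then $\mathcal T1_{V'\cap D}\ge(R/256)1_{V'\cap D}$ a.e., so (5) holds.

If $V'\cap D$ is null, take $\nu(V')\ge1/2$. The rows on $V'$ are a.e. unchanged, so
$$\mathcal T1_{V'}\ge\frac{\kappa}{256}1_D,\qquad\mathcal T1_D\ge\frac R{16}1_{V'}\qquad\text{a.e.}$$
Thus (5) holds with $k=2$. Both cases contradict stability, which proves (12).

*Step 5: finitely many cells cannot follow all the balls $U_j$.* Define $S_{j+1}$ as the union of the cells outside $D$ that have a non-null part on which $G(\cdot,S_j)\ge3/4$. By (1), $G(\cdot,S_j)\ge1/2$ a.e. on $S_{j+1}$. Step 3 and (10) give $\mu(S_j)\le2^{-j}\eta$. There are only finitely many unions of cells, so some $S_j$ is null.

On the other hand, $U_j\setminus D\subset S_j$ a.e. for every $j$. This is clear for $j=0$. If it holds for $j$, then (11) and (12) give
$$G(\ell,S_j)\ge G(\ell,U_j)-G(\ell,D)\ge3/4\qquad\text{for }\ell\in U_{j+1},$$
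which proves it for $j+1$. The last display also shows that no $S_j$ is null. This is the required contradiction, and infeasibility of (7) follows from Lemma 2(i). $\square$

**Example 2.** Fast mixing does not make gridding lossless. Let $G$ be the kernel of (9) with $F$ not nilpotent. By Theorems 1 and 5, it is not draining. For any $\lambda\in(0,1)$, the kernel $\lambda G+(1-\lambda)\mu$ restarts from equilibrium with probability $1-\lambda$ at every step. Its density is square integrable. A set that does not drain for $G$ at level $\theta$ does not drain for this kernel at level $\lambda\theta$. By Theorem 3, gridding is not lossless for it, however small $\lambda$ is.

## 6. Conclusions

For square-integrable transition densities, draining is exactly the condition under which finite Borel grids recover the $H_\infty$ norm, and hence the small gain bound, of every system. Bounded densities satisfy it. Stable nondegenerate Gauss–Markov chains satisfy it only in the nilpotent case, and otherwise finite grids can fail to certify stability at all. The lower bounds hold for every test based on the same grid data, while separating the two roles of the partition restores losslessness. A full characterization for chains with arbitrarily small traps remains open.

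## Appendix A. Proof of Lemma 2

(i) Fix a matching system and a point $\ell\in\Lambda_i$ satisfying (6). Replace $A_i,B_i,C_i,Q_i$ on the left of (7) by their values at $\ell$, and write $\delta_Y=Y(\ell)-Y_i$. At a vector $(y,w,x,v,u)$, the quadratic form changes by
$$2y^TX_i\delta_Ax+2w^T\delta_Cx+2y^TX_i\delta_Bv+2y^T\delta_Q\Upsilon u.$$
By Young's inequality, these four terms are bounded in absolute value by
$$\tfrac{2\sigma_{A,i}^2}{\alpha_i}|X_i^Ty|^2+\tfrac{\alpha_i}2|x|^2,\qquad \tfrac{2\sigma_{C,i}^2}{\alpha_i}|w|^2+\tfrac{\alpha_i}2|x|^2,$$
$$\tfrac{\sigma_{B,i}^2}{\beta_i}|X_i^Ty|^2+\beta_i|v|^2,\qquad \rho_i|y|^2+\tfrac{\sigma_{Q,i}^2}{\rho_i}|\Upsilon u|^2.$$
Their sum is at most the form of $\Pi_i$. The new matrix is therefore positive definite, uniformly in $\ell$.

Put $f=A(\ell)x+B(\ell)v$ and evaluate its form at $y=-f$, $w=-C(\ell)x$, $u=Q(\ell)^Tf$. The result is
$$x^TP_ix+\gamma|v|^2-|C(\ell)x|^2-f^TQ(\ell)\Upsilon Q(\ell)^Tf.$$
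The step function $P=\sum_jP_j1_{\Lambda_j}$ satisfies $\mathcal E(P)=Q\Upsilon Q^T$. So $P$ is a certificate, and Lemma 1 applies.

(ii) Take $X_i=\bar P_i$, $\alpha_i=\beta_i=\sigma$ and $\rho_i=M\sigma$. Put $\kappa=6M^2\sigma\le1/2$, and note that $M^{-1}I\le\bar P_i\le MI$. Move $\Pi_i$ to the left of (7).

The fifth diagonal block is at least $(1-\sigma)\Upsilon$. After eliminating it by a Schur complement, the first block is at least
$$2\bar P_i-3\sigma\bar P_i^2-M\sigma I-(1-\sigma)^{-1}\bar P_i\ge(1-\kappa)\bar P_i.$$
The second block is at least $(1-\kappa)I$. Eliminate these two blocks and use $(1-\kappa)^{-1}\le1+2\kappa$. What remains is at least
$$W_i-\sigma I-2\kappa(2M^3+M^2)I\ge W_i-37M^5\sigma I>0.\qquad\square$$

## Appendix B. Proof of Lemma 3

Let every set of measure at most $\eta_0$ drain at level $\theta$. We first show that there are $\eta>0$ and a single $p$ such that
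$$\mu(X)\le\eta\ \Longrightarrow\ \partial_\theta^pX\text{ is null}.\tag{13}$$
Otherwise, for each $p\ge1$ there is $X_p$ with $\mu(X_p)\le2^{-p}\eta_0$ and $\partial^p_\theta X_p$ non-null. Their union has measure at most $\eta_0$ and, by monotonicity, does not drain. This is a contradiction.

Define $\mathcal N(X)=X\cup\{\ell:G(\ell,X)\ge\theta\}$. Markov's inequality gives
$$\mu(\mathcal N(X))\le\mu(X)+\theta^{-1}\iint_{\Theta\times X}g.$$
The right side tends to zero as $\mu(X)\to0$, because $g$ is integrable. Choose $\eta'$ such that $\mu(E)\le\eta'$ implies $\mu(\mathcal N^{p+1}(E))\le\eta$.

Given such an $E$, put $E_0=E$ and
$$E_{k+1}=E_k\cup\{\ell:G(\ell,E_k)>2\theta\}.$$
Every $\ell\in E_k\setminus E$ satisfies $G(\ell,E_k)>2\theta$. We claim that, for all $j$ and $k$,
$$E_k\setminus\mathcal N^j(E)\subset\partial_\theta^jE_k.\tag{14}$$
The case $j=0$ is clear. Assume (14) for $j$, and let $\ell\in E_k\setminus\mathcal N^{j+1}(E)$. Then $\ell\in\partial^j_\theta E_k$ and
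$$G(\ell,\partial_\theta^jE_k)\ge G(\ell,E_k)-G(\ell,\mathcal N^j(E))>\theta.$$
This proves (14) for $j+1$.

If $\mu(E_k)\le\eta$, then (13) and (14) give $E_k\subset\mathcal N^p(E)$ a.e. It follows that $E_{k+1}\subset\mathcal N^{p+1}(E)$ a.e., so $\mu(E_{k+1})\le\eta$. By induction, $\bar E=\bigcup_kE_k$ has measure at most $\eta$, and therefore drains. If $\ell\notin\bar E$, then $G(\ell,E_k)\le2\theta$ for every $k$, so $G(\ell,\bar E)\le2\theta$. $\square$

## Appendix C. Proof of Theorem 4(ii) and Remark 3

*A family of systems.* Fix smooth probability densities $\phi_0$ and $\phi_1$, supported in $[\frac1{16},\frac3{16}]$ and $[\frac5{16},\frac7{16}]$, with means $\frac18$ and $\frac38$. Let $f>0$ be a smooth function on $[0,1]^2$ with $\tau(\ell):=\int f(\ell,t)\,dt\le\varepsilon$. Define
$$g(\ell,t)=(1-\tau(\ell))\big[(1-\ell)\phi_0(t)+\ell\phi_1(t)\big]+f(\ell,t),$$
$$A=0,\qquad B(\ell)=(9/8+\ell/4)^{-1/2},\qquad C(\ell)=\sqrt{1+\ell}.$$
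The function $e=\mathcal E(C^2)$ is within $\varepsilon$ of $9/8+\ell/4$, so $|B^2e-1|\le\varepsilon$. Thus $P=C^2+\varepsilon$ is a certificate for $\gamma=1+3\varepsilon$, of size $3$ and margin $\varepsilon$. For $\varepsilon\le1/2$, the variance of $C^2$ under every row is bounded below by an absolute positive constant.

Suppose that $\Gamma(\mathcal G)\le1+3\varepsilon$, and let $\Lambda_i$ be a non-null cell. Put $\lambda=\min\{\sigma_{Q,i},1/2\}$. On $\Lambda_i$, replace $B$ by $B_i+\sigma_{B,i}$ and the row density by
$$g(h_i,t)\big[1+\lambda(C(t)^2-e(h_i))\big].$$
This is a positive probability density. The new system matches the grid by (2), since $|\sqrt{1+u}-1|\le|u|$ and $|C^2-e(h_i)|\le1$. The mean of $C^2$ under the new row exceeds $e(h_i)$ by $\lambda$ times the variance. So (4) gives
$$1+3\varepsilon\ge(1-\varepsilon)(1+\sigma_{B,i})^2(1+c\lambda)$$
with an absolute $c>0$. The derivative of $B$ is bounded away from zero. Hence there is an absolute $c_3$ such that, for small $\varepsilon$, every non-null cell satisfies
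$$\sigma_{Q,i}\le c_3\varepsilon,\qquad|\ell-h_i|\le c_3\varepsilon\ \text{ for a.e. }\ell\in\Lambda_i.\tag{15}$$

*Proof of Theorem 4(ii).* Put $m=\lfloor(50c_3\varepsilon)^{-2/s}\rfloor$ and $k=\lceil8\log_2m\rceil$. The Varshamov–Gilbert bound states that for $k\ge8$ there are at least $2^{k/8}$ words in $\{0,1\}^k$ with pairwise Hamming distance at least $k/8$ (Tsybakov (2009), Lemma 2.9). Choose $m$ such words $(\omega_{ab})_{b=0}^{k-1}$, indexed by $0\le a<m$.

Let $\psi$ be smooth, with values in $[0,1]$, support in $[\frac14,\frac34]$, and value one on $[\frac13,\frac23]$. Take
$$f(\ell,t)=m^{-2s}+m^{-s}\sum_{a,b}\omega_{ab}\,\psi(m\ell-a)\,\psi(2kt-k-b).$$
For small $\varepsilon$, we have $\tau\le2m^{-s}\le\varepsilon$ and $2k\le m$. The summands have disjoint supports, so the derivatives of $f$ of order $j\le2$ are $O(m^{j-s})$. The $C^s$ norm of $g$ is therefore bounded independently of $\varepsilon$.

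Suppose that one cell meets two of the intervals $\{\ell:m\ell-a\in[\frac13,\frac23]\}$ in non-null sets, say those with indices $a$ and $a'$. Choose points $\ell$ and $\ell'$ satisfying (6) in these two parts. After exchanging $a$ and $a'$ if necessary, at least $k/16$ indices $b$ have $\omega_{ab}=1$ and $\omega_{a'b}=0$.

Let $S$ be the union of the cells that meet, in a non-null set, the support of $\psi(2kt-k-b)$ for one of these $b$. For small $\varepsilon$ we have $2c_3\varepsilon<1/(8k)$. By (15), $S$ then lies a.e. in the union of the corresponding intervals $[\frac{k+b}{2k},\frac{k+b+1}{2k}]$. Therefore
$$G(\ell',S)\le m^{-2s},\qquad G(\ell,S)\ge m^{-s}\cdot\frac k{16}\cdot\frac1{6k}=\frac{m^{-s}}{96}.$$
For small $\varepsilon$, (1) and (15) now give
$$2c_3\varepsilon\ge\frac{m^{-s/2}}{10}-m^{-s}\ge\frac{m^{-s/2}}{20}\ge\frac52c_3\varepsilon,$$
a contradiction. The grid thus has at least $m\ge c_2\varepsilon^{-2/s}$ cells.

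*Proof of Remark 3.* Take $f\equiv\varepsilon^2$. By (15), every grid with $\Gamma(\mathcal G)\le1+3\varepsilon$ has at least $1/(2c_3\varepsilon)$ cells.

Suppose that its cells are $N$ equal intervals, and let $S$ be the union of those meeting the support of $\phi_1$. For small $\varepsilon$, the set $S$ misses the support of $\phi_0$, so
$$(1-\varepsilon^2)\ell\le G(\ell,S)\le\ell+\varepsilon^2.$$
Apply (1) to points near the two ends of $[0,1/N)$. This gives $2c_3\varepsilon\ge\sqrt{(1-\varepsilon^2)/N}-\varepsilon$, and hence $N\ge c/\varepsilon^2$. $\square$
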